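# Bottom-Up Causal Discovery Is Optimal in Every Regression Dimension for Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting the variables of a nonlinear additive noise model is costly because it requires regressions with many covariates. On a complete graph with $d$ vertices, the bottom-up method RESIT runs $k+1$ regressions with $k$ covariates. Top-down search has been proposed to reduce this number to $d-k$. We determine how far it can be reduced.

We first show that residual independence tests obey no inference rules: every assignment of outcomes to all such tests is realized by a smooth distribution. We deduce that every correct deterministic algorithm built on these tests needs $k$ regressions with exactly $k$ covariates, for all $k$ on a single instance. This count is attained. If spurious independent residuals are excluded by assumption, the top-down count is instead optimal up to one regression per dimension, in a cumulative sense. We then show that at in-degree $\Delta$, finding the root requires $\Omega((d/M)^\Delta)$ marginals of dimension $M$.

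The bounds hold with exact tests for faithful identifiable models with bounded noise. With tests of any positive resolution, they hold for models with positive densities that satisfy the standard identifiability condition.

## 1 Introduction

A causal graph records which variables of a system act directly on which others, and it is rarely known in advance. Conditional independence tests recover it only up to Markov equivalence [1]. Under an *additive noise model* (ANM), the *directed acyclic graph* (DAG) itself can be identified [2, 3]. The basic operation is to regress one variable on others and test whether the residual is independent of the covariates.

The cost of this operation grows quickly with the number of covariates. RESIT [3, 4] removes leaves one at a time, so its largest regressions are also its most numerous: it runs $k+1$ regressions with $k$ covariates. Hiremath, Maasch, Gao, Ghosal and Gan [5] proposed NHTS, which finds the roots by local search and works downward. Their Theorem 4.7 gives the count $d-k$ on complete DAGs, which is smaller for all $k>d/2$. They also aim to keep regressions small in sparse graphs. We ask how far either saving can go.

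**Contributions** We answer both questions with one construction.

- We show that all $d(2^{d-1}-1)$ residual tests on $d$ variables can be given arbitrary outcomes. In particular, every marginal of one distribution can be an identifiable ANM with a freely chosen leaf.
- We prove that the optimal worst-case number of regressions with $k$ covariates is exactly $k$, simultaneously for all $k$. The count $d-k$ is therefore unattainable without further assumptions. Randomization saves a factor of about two.
- We give an assumption under which top-down search is valid, and determine the optimal counts under it.
- We prove that sparse ANMs cannot be sorted by inspecting a few small sets of variables. The bound is tight up to a fixed polynomial factor.

**Organization** Section 2 defines the models and queries. Section 3 gives the construction. Sections 4 and 5 apply it to complete and sparse graphs. Proofs are in the appendices.

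**Related Work** Two lines of work are relevant: 1) the cost of causal discovery, and 2) the relations between causal models of different subsets of variables.

In linear non-Gaussian models, top-down search needs only univariate regressions [6]. LoSAM [7] extends NHTS to mixed mechanisms. Shah et al. [8] show that, for linear models with identically distributed noise, a top-down risk criterion can succeed where its bottom-up version fails. Our separation goes in the opposite direction and covers all algorithms in the query model. Kang et al. [9] recover sparse DAGs from small marginals under a gap condition, by searching over all small conditioning sets. Lower bounds on the number of conditional independence tests appear in [10, 11]. We know of no earlier lower bound on the number of regressions of each dimension.

Janzing et al. [12] show that bivariate additive noise relations are not transitive. Faller et al. [13] use disagreement between subsets to falsify the output of discovery algorithms. Theorem 3.3 rules out every implication among residual tests. It is an analogue of the theorems of McGarvey [14] and Saari [15] on voting paradoxes.

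The construction uses two known devices: sharing a bit by parity, separately for each set [16], and superposing independent counterexamples [17, 18]. Its discrete part is an integer-valued ANM in the sense of [19]. The new ingredient is a component that makes one residual test fail while every other test passes, including those on larger sets.

## 2 Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,d\}$. An ANM on $G$ has the form
$$x_v=f_v(x_{\mathrm{Pa}(v)})+\varepsilon_v,\qquad v\in V,$$
with independent noise terms. It is *smooth* if its mechanisms and noise densities are $C^\infty$, and *nonlinear* if no mechanism is affine in any one of its arguments. A vertex set is *ancestral* if it contains the parents of its members. Distances between laws are in total variation.

**Definition 2.1 (Queries).** A *residual query* is a pair $(v,T)$ with $v\in T\subseteq V$ and $|T|\ge2$. Its *dimension* is $|T|-1$. It *passes* if $x_v-f(x_{T\setminus v})$ is independent of $x_{T\setminus v}$ for some measurable $f$, and *fails* otherwise.

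An *independence query* $(u,w\mid C)$ passes if $x_u\perp\!\!\!\perp x_w\mid x_C$. The *gap* of a query is the distance from the law of the variables involved to the set of laws under which the query passes.

**Definition 2.2 (Well-separated ANMs).** An ANM is *well separated* if the following queries have gap at least $1/10$:

- (S1) every $(u,w\mid C)$ for which $u,w$ are d-connected given $C$;
- (S2) every $(v,T)$ for which $T$ is ancestral and $v$ has a child in $T$.

All our lower bounds use well-separated models, so they do not come from weak edges or near-violations of faithfulness. Such models determine their graphs (proof in Appendix A.1):

**Lemma 2.3.** *A well-separated ANM on $G$ is faithful, and the graph of any ANM with the same law contains $G$.*

We call an ANM *regular* if its noise densities are strictly positive and it satisfies the differential condition of Peters et al. [3]. This is the condition assumed in [5]; we recall it in Appendix A.2. We consider two kinds of access to the data.

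- **Exact access.** The model is any smooth, nonlinear, well-separated ANM. Queries are answered truthfully.
- **Access with resolution $\delta\in(0,1/40]$.** The model is also regular. The answer is "pass" if the query passes and "fail" if its gap exceeds $\delta$. Otherwise either answer is allowed.

An algorithm is *correct* if it returns a topological sort for every model and all allowed answers. Unless stated otherwise, our results hold for both kinds of access and every $\delta$. Lower bounds also apply to the hierarchical sorts of [5], since a hierarchical sort yields a topological sort.

## 3 Outcomes of Residual Tests

Top-down search accepts a vertex once its residual on the sorted vertices is independent of them. We first show that this can be misleading, even for a faithful regular model with exact tests (details in Appendix A.2).

**Example 3.1.** With standard Gaussian noise, let
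$$x_1=\varepsilon_1,\qquad x_2=x_1^2+\varepsilon_2,\qquad x_3=x_1^2+(x_2-x_1^2)^2+\varepsilon_3 .$$
The residual of $x_3$ on $x_1$ is $\varepsilon_2^2+\varepsilon_3-1$, which is independent of $x_1$. Given the correct root, NHTS puts $x_3$ in the same layer as its parent $x_2$. Its correctness theorem [5, Theorem 4.5] therefore needs an additional assumption.

One might hope to detect such passes with a few more small regressions. The following construction rules this out.

**Construction** A *pattern* $s$ assigns to each residual query the value $0$ (pass) or $1$ (fail). For each query $g=(v,T)$, draw fresh independent fair bits $z$ and $(a_u)_{u\in T\setminus v}$. Put $b=\bigoplus_{u\in T\setminus v}a_u$, where $\oplus$ is addition modulo 2. Give each vertex one digit:
$$
\xi^g_u=\begin{cases}
a_u, & u\in T\setminus v,\\
2z+\big(b\oplus s(g)z\big), & u=v,\\
z, & u\notin T.
\end{cases}\tag{1}
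$$

If a member of $T$ is missing from a regression, the parity hides $s(g)$. If a vertex outside $T$ is added, it reveals $z$ and makes the digit of $v$ predictable. Only the query $g$ can fail (proof in Appendix A.3):

**Lemma 3.2 (One query).** *Fix $g=(v,T)$, a vertex $u$ and a set $C\subseteq V\setminus u$.*

1. *If $(u,C\cup u)\ne g$, the conditional laws of $\xi^g_u$ given $\xi^g_C$ are integer translates of one law, which does not depend on $s$.*
2. *Given $\xi^g_{T\setminus v}$, the digit $\xi^g_v$ is uniform on the set shown below.*
3. *If $S\not\supseteq T$, the law of $\xi^g_S$ does not depend on $s$.*

| | $b=0$ | $b=1$ |
|---|---|---|
| $s(g)=0$ | $\{0,2\}$ | $\{1,3\}$ |
| $s(g)=1$ | $\{0,3\}$ | $\{1,2\}$ |

List the residual queries as $g_1,\dots,g_N$. Let $J_1,\dots,J_d$ be further independent variables with a fixed $C^\infty$ density supported in $[0,1/2]$. Define $P_s$ as the law of
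$$x_u=D_u+J_u,\qquad D_u=\sum_{i=1}^N8^i\,\xi^{g_i}_u .\tag{2}$$
The value $x_u$ determines $J_u$ and all digits of $u$. Write $C_c^\infty$ for the smooth functions with compact support. The law $P_s$ realizes the pattern (proof in Appendix A.4):

**Theorem 3.3 (Every pattern occurs).** *For every pattern $s$, the following hold under $P_s$.*

1. *If $s(g)=0$, then $g$ passes, with $f$ and the residual density both in $C_c^\infty$.*
2. *If $s(g)=1$, then $g$ has gap at least $1/8$.*
3. *Every independence query has gap at least $1/4$.*
4. *The marginal on $S$ depends only on the values $s(v,T)$ with $T\subseteq S$.*

Call an ANM *compact* if its mechanisms and noise densities lie in $C_c^\infty$ and the gaps in (S1) and (S2) are at least $1/8$. By (S1), the mechanism of a non-root is not identically zero, so compact ANMs are nonlinear.

Say that $s$ *selects* an order of a set $S$ if, for each prefix $T$ with $|T|\ge2$, the last vertex of $T$ is the only $v$ with $s(v,T)=0$. A *choice function* $\sigma$ picks an element $\sigma(T)$ of each set $T$ with $|T|\ge2$. We write $P_\sigma$ for the law whose passing queries are exactly the pairs $(\sigma(T),T)$. These laws are ANMs (proof in Appendix A.5):

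**Corollary 3.4.** *If $s$ selects an order of $S$, the marginal of $P_s$ on $S$ is a compact ANM on the complete DAG with that order. In particular, for every $\sigma$ and every $S$ with $|S|\ge2$, the marginal of $P_\sigma$ on $S$ is a faithful, identifiable, nonlinear ANM with leaf $\sigma(S)$.*

Thus only one rule links the causal orders of different marginals: deleting the leaf preserves the order of the rest. For instance, the pairwise causal directions can form any tournament.

Finally, every compact model is a limit of regular ones (proof in Appendix A.6):

**Lemma 3.5 (Regularization).** *For every compact ANM and $\delta\in(0,1/40]$, there is a smooth, well-separated, regular ANM with the same graph and mechanisms whose law is within distance $\delta$.*

With $\delta\le n^{-2}$, samples of size $n$ from the two models are within distance $1/n$. Regularity therefore gives no protection against our examples at any fixed sample size.

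## 4 Dense Setting

We allow arbitrary adaptive algorithms that ask residual and independence queries. Independence queries are free. Let $n_k$ be the number of distinct residual queries of dimension $k$. Our upper bound is the sorting phase of RESIT with one query per round omitted.

**Algorithm 1 (Bottom-up sort).**

1. Start with $T=V$.
2. Query $(v,T)$ for $v\in T$ in turn, until one query passes or only one vertex is unqueried.
3. Remove the vertex that passed, or else the unqueried vertex. Place it in the last free position of the sort.
4. Repeat from step 2 until $T$ is empty.

This algorithm cannot be improved in any dimension (proof in Appendix B.1):

**Theorem 4.1.** *Algorithm 1 is correct and has $n_k\le k$ for all $k$. Conversely, every correct deterministic algorithm has a run on a complete DAG in which*
$$n_k\ge k\qquad\text{for all }k=1,\dots,d-1 .$$

Suppose a regression with $k$ covariates costs $c(k)\ge0$. The optimal worst-case cost is then exactly $\sum_k k\,c(k)$, whatever the function $c$. Even exponentially many small regressions cannot replace a single large one. In particular, no correct algorithm can guarantee $n_k\le d-k$ for any $k>d/2$. Appendix B.4 gives a walk-through.

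With exact access, the lower bound persists if a regression also reports the law of its residual, the mutual information between residual and covariates, and independence tests between the residual and any subsets of its covariates.

Randomization changes only the constant (proof in Appendix B.2):

**Theorem 4.2.** *With a random query order, Algorithm 1 has $\mathbb E n_k\le k/2+1$. Conversely, there is a distribution over instances with complete DAGs on which every algorithm with success probability at least $p$ has*
$$\mathbb E n_k\ge\frac{p(k+1)-1}{2}\qquad\text{for all }k=1,\dots,d-1.$$

**Excluding Spurious Passes** We next give an assumption that restores the saving of [5]. The *chain* of an order $\pi$ consists of the queries $(\pi_j,\{\pi_1,\dots,\pi_j\})$ for $j\ge2$. Call a model on a complete DAG *clean* if every residual query outside the chain of its order has gap at least $1/10$. The optimal counts then change (proof in Appendix B.3):

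**Theorem 4.3.** *Clean models can be sorted with $n_k\le d-k-1$ for all $2\le k\le d-1$. Conversely, every deterministic algorithm that is correct on clean models has a run on one in which*
$$\sum_{j\ge k}n_j\ \ge\ \binom{d-k}{2}=\sum_{j=k}^{d-1}(d-j-1)\qquad\text{for all }k=1,\dots,d-1 .$$

So on clean models, for every $k\ge2$, the optimal number of regressions with at least $k$ covariates is exactly $\binom{d-k}{2}$. The count of [5] exceeds this by one regression per dimension.

## 5 Sparse Setting

We now ask whether a sparse model can be sorted by examining a few small sets of variables. We place no restriction on how a set is examined. A *marginal query* names a set $S$ with $|S|\le M$ and receives the whole law of $x_S$. With resolution $\delta$, it receives any law within distance $\delta$ of the true one.

For $H\subsetneq V$ with $|H|=\Delta\ge1$, define a DAG $G_H$ as follows. The vertices of $H$ form a complete DAG in increasing order, and every other vertex has parent set $H$. This graph has maximum in-degree $\Delta$ and the single root $\min H$.

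The idea is to generate the digits in (2) from randomness shared among the vertices of $H$. A set that misses one of these vertices sees the same complete-graph model, whatever $H$ is (proof in Appendix C.1):

**Lemma 5.1.** *There are compact ANMs on the graphs $G_H$ such that, for each $S$, all models with $H\not\subseteq S$ have the same marginal on $S$.*

An algorithm must therefore guess all of $H$ at once (proof in Appendix C.2):

**Theorem 5.2.** *Let $1\le\Delta\le d/4$ and $\Delta\le M\le d$. Suppose an algorithm uses at most $q$ marginal queries and finds the root of every single-root model of in-degree at most $\Delta$ with probability at least $1/2$. Then*
$$q\ \ge\ \frac14\binom d\Delta\Big/\binom M\Delta\ \ge\ \frac14\Big(\frac dM\Big)^{\Delta}.$$
*With exact access and $M\ge\Delta+2$, the whole graph can be recovered with $O(d^3\log d)\binom d\Delta/\binom M\Delta$ queries.*

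An algorithm with $d^c$ queries thus needs $M\ge d^{1-c/\Delta}/4$. At in-degree $\lceil\log_2d\rceil$, it must examine a constant fraction of all variables at once.

**Discussion** In the worst case, bottom-up search is optimal in every regression dimension. The advantage of top-down search comes from assuming that residual tests do not pass by coincidence. Faithfulness and identifiability do not imply this, so it should be stated as a separate assumption.

Our results have three limitations. The examples are finely tuned and use exponentially many digits, so they do not describe typical instances. Section 4 does not cover algorithms that inspect fitted functions or reuse residuals as data in later regressions. Finally, our lower bounds for regular models need a positive resolution. We have not proved them for regular models with exact tests, and we leave that case open.

## Appendix A: Assumptions and Proofs for the Construction

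### A.1 Proof of Lemma 2.3

Faithfulness follows from (S1), since d-connected sets contain a d-connected pair.

Take another ANM with the same law, and a topological sort $\rho$ of its graph. Every query $(v,T)$ in which $T$ is a prefix of $\rho$ with last vertex $v$ passes. If such a $T$ is ancestral in $G$, then (S2) shows that $v$ has no child in $T$. Hence $T\setminus v$ is ancestral too. By induction from $T=V$, the order $\rho$ sorts $G$.

Suppose an edge $u\to w$ of $G$ is absent from the other graph. Then $x_u$ and $x_w$ are independent given the other predecessors of $w$ in $\rho$. This contradicts (S1). ∎

### A.2 The Differential Condition and Example 3.1

The condition of [3] concerns each edge $i\to j$ and each set $S$ of non-descendants of $j$ that contains $\mathrm{Pa}(j)\setminus i$ and excludes $i,j$. For a fixed value of $x_S$, let $f$ be $f_j$ as a function of $x_i=t$. Let $\lambda$ be the conditional log-density of $x_i$, and $\nu$ the log-density of $\varepsilon_j$. The condition requires a value of $x_S$ with positive density for which
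$$\lambda'''=\lambda''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f''f'+\nu'f'''+\frac{\nu'\nu'''f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'}\tag{3}$$
fails at some $(t,e)$ with $f'(t)\nu''(e)\ne0$. Here $\lambda$ and $f$ are evaluated at $t$, and $\nu$ at $e=x_j-f(t)$.

Suppose $\nu(e)=-e^2/2+\text{const}$ for all large $e$. For such $e$, the right side of (3) is affine in $e$ with slope $(f'')^2/f'-f'''$. The left side does not depend on $e$. So if (3) never fails, then
$$f'f'''=(f'')^2\quad\text{wherever }f'\ne0.\tag{4}$$

In Example 3.1, every such $f$ is a polynomial of degree at least two. Comparing leading coefficients shows that (4) fails, so the model is regular.

For faithfulness, note that
$$\mathbb E[x_2\mid x_1]=x_1^2,\qquad \mathbb E[x_3\mid x_1]=x_1^2+1,\qquad \mathrm{Cov}(x_2,x_3)=2.$$
Thus no two variables are independent. The joint density satisfies $\partial_1\partial_2\partial_3\log p=-4x_1$. Hence no mixed second derivative of $\log p$ vanishes identically, and no two variables are independent given the third.

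### A.3 Proof of Lemma 3.2

Drop the superscript $g$ and put $a_v=b\oplus s(g)z$. The digit $\xi_v$ encodes the pair $(z,a_v)$. Given $z$, the vector $(a_u)_{u\in T}$ is uniform subject to the single constraint
$$\bigoplus_{u\in T}a_u=s(g)z.\tag{5}$$
Therefore $z$ and any proper subfamily of $(a_u)_{u\in T}$ are independent fair bits. This proves part 3. Part 2 follows from (1), because $z$ is independent of $\xi_{T\setminus v}$.

For part 1 there are three cases.

**Case 1: $u\notin T$.** Here $\xi_u=z$. If $C\subseteq T\setminus v$, it is a fair bit independent of $\xi_C$. Otherwise $\xi_C$ determines it.

**Case 2: $u\in T$ and $C\cup u\not\supseteq T$.** The bit $a_u$ is fair and independent of $(z,\xi_C)$. This settles $u\ne v$. If $u=v$ and $C$ has a vertex outside $T$, then $z$ is known and $\xi_v$ is uniform on $\{2z,2z+1\}$. If $u=v$ and $C\subseteq T$, then $\xi_v$ is conditionally uniform on $\{0,1,2,3\}$.

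**Case 3: $u\in T$ and $C\cup u\supseteq T$.** Since $(u,C\cup u)\ne g$, the set $C$ contains $v$ or a vertex outside $T$. So $\xi_C$ determines $z$, then $a_u$ by (5), and hence $\xi_u$. ∎

### A.4 Proof of Theorem 3.3

We use two estimates for gaps.

**Lemma A.1.** *Let $B>0$, and let $b$ be a fair bit determined by $x_C$. Suppose that, given $x_C$, the variable $x_v\bmod 8B$*

- *has mass $1/2$ on each of $[0,B/2]$ and $[3B,7B/2]$ when $b=0$;*
- *lies in $[B,5B/2]$ when $b=1$.*

*Then $(v,C\cup v)$ has gap at least $1/8$.*

*Proof.* On a circle of length $8B$, no arc of length $3B/2$ meets both $[0,B/2]$ and $[3B,7B/2]$. So a conditional law with $b=0$ and one with $b=1$ are at distance at least $1/2$, however each is translated.

Let $P$ be the law of $(x_C,x_v)$. Let $Q$ be a law at distance $\gamma$ under which the query passes, with function $f$ and residual law $\mu$. Define $Q'$ by drawing $x_C$ from $P$ and adding independent noise of law $\mu$ to $f(x_C)$. Then $Q'$ is within $\gamma$ of $Q$, and hence within $2\gamma$ of $P$.

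Let $e(x_C)$ be the distance between the conditional laws of $x_v$ under $P$ and $Q'$. Then $\mathbb E_Pe\le2\gamma$. The conditional laws under $Q'$ are all translates of $\mu$. By the triangle inequality, $e(x_C)+e(x_C')\ge1/2$ whenever the two values give different bits $b$. Since $b$ is fair, $\mathbb E_Pe\ge1/4$. Thus $\gamma\ge1/8$. ∎

**Lemma A.2.** *Suppose $\alpha(x_u)=\beta(x_w)$ almost surely, and this value is a fair bit independent of $x_C$. Then $(u,w\mid C)$ has gap at least $1/4$.*

*Proof.* Take $\alpha,\beta$ to be $\{0,1\}$-valued everywhere. Let $Q$ be a law at distance $\gamma$ under which the query passes. Then $Q(\alpha\ne\beta)\le\gamma$. With $p=Q(\alpha=1\mid x_C)$ and $p'=Q(\beta=1\mid x_C)$, conditional independence gives
$$Q(\alpha\ne\beta\mid x_C)=p(1-p')+(1-p)p'\ge\min(p,1-p).$$
So some function of $x_C$ predicts $\alpha$ with error at most $\gamma$ under $Q$. Under the true law its error is at most $2\gamma$, and also equals $1/2$. ∎

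We now prove the four parts of the theorem. Fix $g=g_i=(v,T)$ and put $C=T\setminus v$. Conditioning on $x_C$ is the same as conditioning on $J_C$ and all digits of $C$. Different queries use independent bits. Hence, given $x_C$, the digits of $v$ and $J_v$ are independent, and each digit has the law described in Lemma 3.2.

**Part 1.** If $s(g)=0$, the conditional laws of each digit are integer translates of a fixed law. So there is a function $F$ such that $x_v-F(D_C)$ is independent of $x_C$. This residual is a finitely supported variable plus the independent term $J_v$, so its density is in $C_c^\infty$. The law of $x_C$ lives on finitely many disjoint closed cubes $a+[0,1/2]^C$. Choose $f\in C_c^\infty$ equal to $F(a)$ on each cube.

**Part 2.** Put $B=8^i$. Then $x_v\bmod 8B=B\xi^g_v+L$, where
$$0\le L\le\tfrac12+3\sum_{l=1}^{i-1}8^l<B/2 .$$
If $s(g)=1$, the second row of the table in Lemma 3.2 gives the hypothesis of Lemma A.1.

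**Part 3.** For distinct $u,w$, take the bit $a_w$ of the query $(u,\{u,w\})$. It can be read from $x_w$, and from $x_u$ by (5). Every other vertex receives only $z$ from this query. So $a_w$ is independent of $x_{V\setminus\{u,w\}}$, and Lemma A.2 applies.

**Part 4.** Apply part 3 of Lemma 3.2 to each query whose set is not contained in $S$. ∎

### A.5 Proof of Corollary 3.4

By part 1 of Theorem 3.3, each variable after the first is a $C_c^\infty$ function of its predecessors plus a residual independent of them. The predecessors determine the first variable and all earlier residuals. These noise terms are therefore jointly independent, and their densities are in $C_c^\infty$.

The ancestral sets of a complete DAG are the prefixes of its order. Parts 2 and 3 of the theorem thus give the required gaps.

For a choice function, the selected order of $S$ is obtained by placing $\sigma(S)$ last and recursing on $S\setminus\sigma(S)$. ∎

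### A.6 Proof of Lemma 3.5

Replace each noise law $\mu_v$ by $(1-\delta/d)\mu_v+(\delta/d)\mathcal N(0,1)$. Coupling the noise terms shows that the joint law moves by at most $\delta$. The gaps in (S1) and (S2) remain at least $1/8-1/40=1/10$.

The new noise densities are positive Schwartz functions, and the mechanisms are bounded with bounded derivatives. So the joint density is a positive Schwartz function. All marginal and conditional densities are then smooth and positive.

Fix an edge $i\to j$ and a set $S$ as in Appendix A.2. Choose $x_S$ so that the function $f$ is not identically zero. For large $e$, the new noise density is a multiple of the Gaussian density. If (3) never failed, (4) would hold.

Since $f$ has compact support, $\{f'\ne0\}$ has a bounded component. On it, (4) gives $(f''/f')'=0$, so $f'(t)=ce^{at}$ with $c\ne0$. But $f'$ vanishes at the endpoints of the component, a contradiction. The model is therefore regular. ∎

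## Appendix B: Proofs and Walk-through for the Dense Setting

Under $P_s$, every query either passes or has gap at least $1/8$. Suppose $s$ selects an order of $V$. Then the truthful answers for $P_s$ are allowed answers, at resolution $\delta$, for the regular model of Lemma 3.5. That model has the same graph, and it is clean if only the chain passes under $P_s$. It therefore suffices to prove the lower bounds for the laws $P_s$ with truthful answers. All independence queries fail under these laws and carry no information.

### B.1 Proof of Theorem 4.1

**Upper bound.** Suppose $T$ is ancestral. If $v$ has no child in $T$, then $\varepsilon_v$ is independent of $x_{T\setminus v}$, so $(v,T)$ passes. For every other $v$, the answer is "fail" by (S2). At least one vertex has no child in $T$. Algorithm 1 removes such a vertex after at most $|T|-1$ queries, and the remaining set is ancestral.

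**Lower bound.** The adversary treats each set $T$ separately. It answers "fail" for the first $|T|-1$ distinct vertices queried on $T$, and "pass" for the last. These answers are always consistent with some $P_\sigma$. There are finitely many distinct queries, so the entire run agrees with one $P_\sigma$. A correct algorithm must halt and output its order $\pi$.

Let $T$ be the prefix of $\pi$ of size $k+1$. Suppose fewer than $k$ vertices were queried on $T$. Then all of them failed, and both $\sigma(T)$ and some other $v\in T$ are unqueried. Change $\sigma(T)$ to $v$, leaving all other values fixed.

The new law gives the same answers. By Corollary 3.4, it is a model on a complete DAG whose unique sort has $v$ in position $k+1$. The output $\pi$ is wrong for this model, a contradiction. Hence $n_k\ge k$ for every $k$ in the same run. ∎

**Additional outputs.** Consider the mean-zero residual of $g=(v,T)$. By Lemma 3.2, its conditional law given the covariates depends only on $s(g)$ and the fair bit $b$ of that query. Its marginal law and its mutual information with the covariates thus depend on $s$ only through $s(g)$. The bit $b$ is independent of any proper subset of the covariates, and so is the residual. All additional outputs listed in Section 4 can therefore be computed from the answer to $g$.

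### B.2 Proof of Theorem 4.2

In a random order of $k+1$ vertices, a fixed leaf has expected position $k/2+1$. This gives the upper bound.

For the lower bound, choose the values $\sigma(T)$ independently and uniformly. Fix $k$, put $t=k+1$, and let $T$ be the true prefix of size $t$. The values of $\sigma$ on larger sets determine $T$. Condition on these values, on all other values except $\sigma(T)$, and on the algorithm's coins. Then $\sigma(T)$ is still uniform on $T$.

Simulate the algorithm with the answer "fail" to every query on $T$, stopping if all of $T$ has been queried. Let $v_1,\dots,v_q$ be the distinct vertices queried on $T$, in order. Extend this list to an enumeration of $T$. The true run follows the simulation until $\sigma(T)$ is queried. So if $\sigma(T)=v_i$, it asks at least $\min(i,q)$ queries on $T$. The conditional mean of $n_k$ is thus at least
$$\frac1t\sum_{i=1}^t\min(i,q)=\frac{q(2t-q+1)}{2t}\ge\frac q2 .$$

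All values $i>q$ give the same run, which succeeds for at most one of them. The conditional success probability is therefore at most $(q+1)/t$. Averaging gives $pt\le\mathbb Eq+1\le2\,\mathbb En_k+1$. ∎

### B.3 Proof of Theorem 4.3

**Upper bound.** Ask all queries of dimension one. The only pass identifies $\pi_1$ and $\pi_2$. Given the prefix $A$ of size $k\ge2$, query $(v,A\cup v)$ for all but one of the $d-k$ remaining vertices. The next vertex is the one that passes, or else the unqueried one.

**Lower bound.** The counting resembles the classical edge bound for bipartite graphs with a unique perfect matching. By Theorem 3.3 and Corollary 3.4, every order is the order of a clean model in which exactly its chain passes.

The adversary keeps the set of orders consistent with its answers. It answers "pass" only if the query lies in the chain of every remaining order. Orders are therefore eliminated only by the answer "fail". When a correct algorithm halts, exactly one order $\pi$ remains.

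For $i<j$, let $\pi^{ij}$ be $\pi$ with positions $i$ and $j$ exchanged. It was eliminated by a query $(v,T)$ that lies in its chain but not in the chain of $\pi$. Hence $l=|T|$ satisfies $i\le l\le j$.

- If $l=j$, then $T$ is a prefix of $\pi$ and $v=\pi_i$.
- If $l<j$, then $T$ is obtained from the prefix of $\pi$ of size $l$ by replacing $\pi_i$ with $\pi_j$.

In both cases the query determines $(i,j)$, so distinct pairs give distinct queries. Its dimension is at least $i-1$. There are $\binom{d-k}{2}$ pairs with $k+1\le i<j\le d$, which proves the bound. ∎

### B.4 Walk-through

Take $d=3$ and choose $\sigma(\{1,2\})=2$, $\sigma(\{2,3\})=3$ and $\sigma(\{1,3\})=1$. Each pair of variables is an identifiable ANM, and the three directions form the cycle $1\to2\to3\to1$.

The choices $\sigma(V)=3,1,2$ give the orders $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$. Pairwise regressions cannot separate these models. A failed regression with two covariates eliminates only one of them, so two such regressions are needed in the worst case.

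## Appendix C: Proofs for the Sparse Setting

### C.1 Proof of Lemma 5.1

**The model.** Let $s_*(v,T)=0$ exactly when $v=\max T$. Let $s_H$ agree with $s_*$, except that $s_H(v,T)=1$ whenever $T\supsetneq H$.

Consider the integer vector $D$ of (2) for the pattern $s_H$. It is generated from $m$ independent fair bits, where $m$ depends only on $d$. Each binary digit of $D$ is a linear function of these bits over $\mathbb F_2$. Given $D_H$, the bits are therefore uniform on an affine subspace, whose size divides $2^m$. So there is a map $\Psi$ such that, for $r$ uniform on $\{0,\dots,2^m-1\}$, the vector $\Psi(a,r)$ has the conditional law of $D$ given $D_H=a$.

Draw $D_H$ from its marginal law. Independently, draw the $J_u$ as before and each $R_u$ uniformly from $\{0,\dots,2^m-1\}$. With $\Lambda=8^{N+1}$, put
$$D=\Psi\Big(D_H,\ \sum_{h\in H}R_h\bmod2^m\Big),\qquad x_u=D_u+J_u,\qquad y_u=x_u+\Lambda R_u .$$
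The observed variables are the $y_u$. Since $0\le x_u<\Lambda$, each $y_u$ determines $x_u$ and $R_u$.

**Marginals.** If $S\not\supseteq H$, the sum of the $R_h$ modulo $2^m$ is uniform given $(D_H,R_S,J)$. Hence
$$x\text{ has law }P_{s_H}\text{ and is independent of }R_S.\tag{6}$$
The patterns $s_H$ and $s_*$ agree on all subsets of $S$. By part 4 of Theorem 3.3, the law of $y_S$ is the same for all $H\not\subseteq S$.

**Additive noise.** The pattern $s_H$ selects the increasing order of $H$. So $x_H$ is an ANM whose mechanisms, on the support, depend only on integer parts. It follows that $y_H$ is an ANM, with $\Lambda R_h$ added to the noise of each $h$.

For $u\notin H$, the integer $D_u$ is a function of the integer parts of $y_H$. The noise $J_u+\Lambda R_u$ is independent of all other noise terms. Each mechanism extends to a $C_c^\infty$ function as in Appendix A.4, and each noise density is in $C_c^\infty$.

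**Gaps in (S1).** Let $u,w$ be d-connected given $C$. Then $C\not\supseteq H$: otherwise $u,w\notin H$, and every path from $u$ is blocked at its first interior vertex. The bit used in part 3 of Theorem 3.3 can be read from both $y_u$ and $y_w$. By (6), it is independent of $y_C$. Lemma A.2 gives gap at least $1/4$.

**Gaps in (S2).** Let $T$ be ancestral and let $v\in T$ have a child in $T$. Then $v\in H$. Either $T\supsetneq H$, or $T$ is a prefix of $H$ and $v\ne\max T$. In both cases $s_H(v,T)=1$.

The set $C=T\setminus v$ does not contain $H$. By (6), the law of $y_v\bmod\Lambda$ given $y_C$ is the law of $x_v$ given $x_C$. The modulus $8B$ used in part 2 of Theorem 3.3 divides $\Lambda$. Lemma A.1 therefore applies to $y$ and gives gap at least $1/8$. ∎

### C.2 Proof of Theorem 5.2

**Lower bound.** The marginals of the models in Lemma 5.1 are allowed answers for their regular versions from Lemma 3.5. So it suffices to treat exact access.

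Choose $H$ uniformly and fix the algorithm's coins. Simulate it by answering each query $S$ with the law of $x_S+\Lambda R_S$, where $x\sim P_{s_*}$ and $R$ is independent of $x$. Stop after at most $q$ queries. The queried sets, and the output if there is one, do not depend on $H$.

If no queried set contains $H$, the true run equals the simulation. It can then succeed only if the simulated output lies in $H$. The success probability is thus at most
$$\frac\Delta d+q\binom M\Delta\Big/\binom d\Delta .$$
This bound survives averaging over the coins. Since $\Delta/d\le1/4$, the first inequality follows. The second uses $(d-i)/(M-i)\ge d/M$ for $0\le i<\Delta$.

**Upper bound.** Draw
$$\Big\lceil(\Delta+2)\ln d\cdot\binom d{\Delta+2}\Big/\binom M{\Delta+2}\Big\rceil$$
independent uniform sets of size $M$. The expected number of $(\Delta+2)$-sets contained in none of them is less than one. So some family of this size covers all $(\Delta+2)$-sets. Its size is $O(d^3\log d)\binom d\Delta/\binom M\Delta$.

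These marginals decide all independence queries with at most $\Delta$ conditioning variables. Any two non-adjacent vertices are d-separated by the parents of one of them. Under faithfulness, the answers therefore determine the skeleton and the unshielded colliders, and hence the Markov equivalence class [1].

Take any member of this class with in-degree at most $\Delta$. It factorizes the joint law into conditionals that the queried marginals determine. By Lemma 2.3, the joint law determines the graph. ∎
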